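# A Sharp Threshold for Faithfully Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of reduction regularizes convex programs with faithfully convex constraints. We ask what such constraints can model when any number of auxiliary variables is allowed. Call a convex function $(\kappa,q)$-faithful if stretching a segment by a factor $t\ge1$ multiplies its deviation from affinity by at most $\kappa t^q$. Examples are convex polynomials and smooth strongly convex functions. We consider relaxations of Boolean constraint satisfaction problems on $N$ variables in which the instance enters only through an affine objective. For fixed $q$ and $\epsilon$, polynomially many $(N^{1-\epsilon},q)$-faithful constraints are no stronger than a fixed level of the Sherali–Adams hierarchy. For some $c>0$, even $2^{N^c}$ of them do no better in the worst case than a random assignment on Max-Cut, Max-3XOR, or Max-3SAT. In contrast, one $(O(N),2)$-faithful constraint in $2^N$ variables gives any fixed accuracy. We also treat exact formulations of polytopes whose facets meet pairwise. The least number of faithfully convex constraints is then the rectangle covering number, and it rises to the linear extension complexity if the constraints must also be differentiable.

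**Key Words.** Faithful convexity, Slater's condition, convex polynomials, extended formulations, Sherali–Adams hierarchy.

## 1. Introduction

We study programs of the form

$$\text{(P)}\qquad \text{maximize } w(z),\qquad \text{subject to } f^k(z)\le 0,\quad k\in\mathcal P=\{1,\dots,m\},$$

where $w$ is affine and the $f^k:R^D\to R$ are convex. A convex function is *faithfully convex* if it is affine on every line that contains a segment on which it is affine (Ref. 1). Wolkowicz (Ref. 2) showed that a feasible program with such constraints reduces to an equivalent one that satisfies Slater's condition, with no increase in the number of constraints or variables. He also observed that a computation can detect only directions along which a function is *almost* constant. The method therefore depends on how well almost constancy on a segment extends along the line.

These results raise a question of scope. A closed convex set can always be written with one differentiable constraint, if no constraint qualification is required. Can it also be written with a few faithfully convex constraints, perhaps after adding variables? If so, the method of reduction would regularize every convex program cheaply. If not, can this at least be done approximately, with constraints for which almost constancy extends well?

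For affine constraints, these are the questions of extension complexity. Exact linear formulations of the correlation and matching polytopes have exponential size (Refs. 3–5). Chan, Lee, Raghavendra, and Steurer (Ref. 6) proved that linear relaxations of polynomial size are no stronger than the Sherali–Adams hierarchy for constraint satisfaction. Kothari, Meka, and Raghavendra (Ref. 7) extended this to weakly exponential size. Lower bounds are also known for semidefinite programs (Ref. 8) and for products of small or simple cones (Refs. 9 and 10). Convex quadratic constraints have polyhedral approximations whose size grows with the number of variables (Ref. 11). We know of no earlier lower bound of the kind in Refs. 6 and 7 for general convex polynomial constraints, even quartic ones, although convex polynomials can be minimized to high accuracy in polynomial time (Ref. 12).

In this paper, we answer both questions negatively and find where the second answer changes. None of our lower bounds depends on the number of variables $D$. The main result, Theorem 5.1, measures faithful convexity by the parameters $(\kappa,q)$ of the abstract. It concerns relaxations whose constraints do not depend on the instance. For Max-Cut, Max-3XOR, and Max-3SAT on $N$ Boolean variables, and for fixed $q$, it gives the following picture.

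- If $\kappa\le N^{1-\epsilon}$, then $2^{N^c}$ constraints do not improve on the ratio of a random assignment, where $c=c(q,\epsilon)>0$. This covers convex polynomials of any fixed degree. It also covers smooth strongly convex functions with condition number at most $N^{1-\epsilon}$, each composed with its own affine map.
- With $\kappa=3N/\epsilon$ and $q=2$, one constraint in $2^N$ variables approximates the optimum within the factor $2^\epsilon$.
- With $\kappa=O(N\log N)$ and $q=2$, one constraint in $O(N^2)$ variables comes within any fixed margin of the ratio $0.878$ of Goemans and Williamson (Ref. 13) for Max-Cut.

Section 2 collects definitions and examples. Section 3 counts the constraints of exact formulations. It shows, for instance, that the perfect matching polytope needs exponentially many analytic convex constraints. Section 4 proves the estimates for a single function. Section 5 proves the main theorem and its sharpness. Section 6 discusses what remains open.

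Several ideas are borrowed. Hiding a small instance among many variables comes from Ref. 6, and the use of blockwise dense sets comes from Refs. 14 and 7. Lemma 4.1 follows the pattern of Pisier's martingale inequality for uniformly convex norms (Ref. 15). Exponents close to 1 are used in Lemma 4.3 as in the level-$k$ inequalities (Ref. 16). Our growth condition is a relative of the engulfing property (Ref. 17). Unlike Refs. 6 and 7, the proof of Theorem 5.1 does not factor a slack matrix. It constructs a feasible point with a large objective value, and this is what allows nonlinear constraints.

## 2. Preliminaries

Let $S$ be the feasible set of (P), assumed nonempty. The *equality set* $\mathcal P^=$ consists of the indices $k$ for which $f^k$ vanishes on $S$. Slater's condition says that $\mathcal P^==\varnothing$. Affine equations are not counted as constraints, since they can be eliminated by parametrization.

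If a faithfully convex function $f$ is constant on a segment, then it is constant on every line parallel to that segment. The directions of these lines, together with 0, form a subspace $D_f^=$ (Ref. 2, Remark 2.1). We need the following form of Theorem 2.3 of Ref. 2.

**Lemma 2.1.** A faithfully convex function that vanishes on a convex set vanishes on its affine hull. If the $f^k$, $k\in\mathcal P^=$, are faithfully convex, then restricting (P) to $\operatorname{aff}S$ and deleting these constraints leaves $S$ unchanged and yields Slater's condition.

**Proof.** Unless the set is a single point, each point of its affine hull lies on a line that meets the set in a nondegenerate segment. This proves the first statement. For each $k\notin\mathcal P^=$, choose a point of $S$ at which $f^k<0$. The average of these points is a Slater point. $\square$

For a convex function $f$, put

$$\Delta f(z;h)=\tfrac12[f(z+h)+f(z-h)]-f(z).$$

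This number is nonnegative, and it is zero exactly when $f$ is affine on $[z-h,z+h]$. The function $t\mapsto\Delta f(z;th)$ is even and convex, and so it is nondecreasing for $t\ge0$.

**Definition 2.1.** For $t\ge1$, the *modulus* $\omega_f(t)$ is the least $\omega\ge0$ such that

$$\Delta f(z;th)\le\omega\,\Delta f(z;h),\qquad\text{for all } z,h.$$

It is $\infty$ if there is no such $\omega$. We call $f$ *$(\kappa,q)$-faithful* if $\omega_f(t)\le\kappa t^q$ for all $t\ge1$.

If $\omega_f(t)<\infty$ for some $t>1$, then iteration shows that $f$ is faithfully convex. The modulus does not increase under affine substitution, addition of an affine function, or multiplication by a positive constant. The modulus of a sum or integral of functions is at most the supremum of their moduli.

**Lemma 2.2.**

(a) A convex polynomial of degree at most $d$ is $(2^d,d)$-faithful.

(b) A $\mu$-strongly convex function with an $L$-Lipschitz gradient is $(L/\mu,2)$-faithful.

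(c) For $1<p\le2$, the function $|s|^p$ on $R$ is $(3/(p-1),2)$-faithful. So is the function $\operatorname{tr}|X|^p$ on symmetric matrices.

**Proof.** (a) The polynomial $t\mapsto\Delta f(z;th)$ takes values in $[0,\Delta f(z;h)]$ on $[-1,1]$. By the extremal property of the Chebyshev polynomials, it is at most $(2t)^d\Delta f(z;h)$ for $t\ge1$.

(b) We have $\mu\|h\|^2\le2\Delta f(z;h)\le L\|h\|^2$.

(c) Let $f(s)=|s|^p$ and $h>0$. Integrating $f''$ twice gives

$$\Delta f(s;h)\ge\tfrac12p(p-1)h^2(|s|+h)^{p-2}.$$

By concavity of the power $p/2$,

$$\Delta f(s;h)\le(s^2+h^2)^{p/2}-|s|^p\le h^2(s^2+h^2)^{p/2-1}\le\sqrt2\,h^2(|s|+h)^{p-2}.$$

Apply the upper bound at $th$ and the lower bound at $h$. This proves the scalar case.

Heinävaara (Ref. 18, Theorem 1.4) proved that, for Hermitian $X$ and $H$, there is a positive measure $\mu$ on $R^2$ with

$$\operatorname{tr}|X+tH|^p=\int|a+tb|^p\,d\mu(a,b),\qquad\text{for all real } t.$$

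The matrix case follows by integration. $\square$

We next define relaxations, following Refs. 6 and 7. A *constraint satisfaction problem* is given by a finite set of predicates, each on at most $\nu$ signs. An *instance* $I$ on $N$ variables is a nonempty list of these predicates, each applied to distinct coordinates of $x\in\{-1,1\}^N$. Not every coordinate has to be used. We write $I(x)$ for the fraction of the list that $x$ satisfies, and $\operatorname{opt}(I)=\max_xI(x)$.

**Definition 2.2.** A *relaxation* for $N$ variables consists of a system of constraints as in (P), a point $z(x)\in S$ for each $x\in\{-1,1\}^N$, and an affine function $w_I$ for each instance $I$, such that

$$w_I(z(x))=I(x),\qquad\text{for all } x \text{ and } I.$$

Its *value* on $I$ is $\operatorname{val}(I)=\sup_{z\in S}w_I(z)$.

Write $\xi^A=\prod_{i\in A}\xi_i$. A *pseudoexpectation of level $r$* is a linear functional $\tilde E$ on the functions of $\xi\in\{-1,1\}^n$ such that $\tilde E1=1$ and $\tilde E\psi\ge0$ whenever $\psi\ge0$ depends on at most $r$ coordinates. For $r\ge\nu$, the *Sherali–Adams value* $\operatorname{SA}_r(I)$ is the maximum of $\tilde EI$ over these functionals (Ref. 19). It is the value of a linear program of size $n^{O(r)}$.

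Setting $\tilde E\xi^A=0$ for $|A|>r$ affects neither the conditions nor the value. We always do so. Then

$$|\tilde E\xi^A|\le1,\qquad\text{for all } A.\tag{1}$$

Let $\rho=1/2$ for Max-Cut and Max-3XOR, and let $\rho=7/8$ for Max-3SAT. This is the fraction satisfied, on average, by a random assignment. We use the following known result.

**Theorem 2.1.** (*Refs. 20–22.*) For each of these three problems and each $\epsilon>0$, there is $\gamma>0$ such that, for all large $n$, some instance on $n$ variables has

$$\operatorname{opt}(I)\le\rho+\epsilon,\qquad\operatorname{SA}_r(I)\ge1-\epsilon.$$

Here $r=\lceil n^\gamma\rceil$ for Max-Cut, and $r=\lceil\gamma n\rceil$ for the other two problems.

## 3. Counting the Constraints of an Exact Formulation

A *formulation* of a polytope $Q$ is a system of constraints as in (P), together with an affine map $\pi$ such that $\pi(S)=Q$.

Let $\{s_i\}$ be a finite family of affine functions that are nonnegative on $Q$. Its *slack matrix* is $T=(s_i(v))$, where $v$ runs over the vertices of $Q$. The nonnegative rank $\operatorname{rank}_+T$ is the least number of nonnegative matrices of rank one with sum $T$. The rectangle covering number $\operatorname{rc}T$ is the least number of product sets whose union is the support of $T$.

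**Theorem 3.1.** Suppose that each $s_i$ vanishes somewhere on $Q$, and that any two have a common zero in $Q$. Consider a formulation of $Q$ with $m$ constraints.

(i) If the constraints are differentiable, and those in $\mathcal P^=$ are faithfully convex, then $m\ge\operatorname{rank}_+T$.

(ii) If all the constraints are faithfully convex, then $m\ge\operatorname{rc}T$.

Conversely, let the inequalities $s_i\ge0$ define $Q$ within $\operatorname{aff}Q$, whether or not they have common zeros. Then $Q$ has a formulation with $\operatorname{rank}_+T$ affine constraints, and one with $\operatorname{rc}T$ faithfully convex constraints.

**Proof.** By Lemma 2.1, we may assume Slater's condition in (i) and (ii). The convex sets

$$S_i=\{z\in S:s_i(\pi z)=0\}$$

are nonempty and meet pairwise. By the Kuhn–Tucker theorem (Ref. 23, Theorem 28.2), there are $\lambda_{ik}\ge0$ with

$$L_i(z):=s_i(\pi z)+\sum_k\lambda_{ik}f^k(z)\ge0,\qquad\text{for all } z.\tag{2}$$

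It follows that $L_i$ vanishes on $S_i$, and that so does each $f^k$ with $\lambda_{ik}>0$. Put $\mathcal I_k=\{i:\lambda_{ik}>0\}$, and discard the indices $k$ for which this set is empty. For each vertex $v$, choose $z_v\in S$ with $\pi z_v=v$.

(i) Let $i\in\mathcal I_k$ and $z,z'\in S_i$. Since $f^k$ vanishes on $[z,z']$, its tangent at $z$ is an affine minorant that touches it at $z'$. By differentiability, this is also the tangent at $z'$. Since the $S_i$ meet pairwise, $f^k$ has one and the same tangent $\ell^k$ on all the sets $S_i$, $i\in\mathcal I_k$.

At a point of $S_i$, the tangent of $L_i$ is zero, by (2). Hence

$$s_i(v)=\sum_k\lambda_{ik}\,[-\ell^k(z_v)],\qquad -\ell^k(z_v)\ge-f^k(z_v)\ge0.$$

This is a nonnegative factorization of $T$ with at most $m$ terms.

(ii) For $i\in\mathcal I_k$, the set $S_i$ lies in one coset of $D^=_{f^k}$. Since the $S_i$ meet pairwise, this coset $C_k$ does not depend on $i$. The function $f^k$ vanishes on $C_k$.

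If $s_i(v)=0$, then $z_v\in C_k$ whenever $i\in\mathcal I_k$. Conversely, suppose that $z_v$ lies in all these cosets. Take a line through $z_v$ and a point of $S_i$ that is contained in all of them, or note that $z_v$ is itself that point. By (2), the affine function $s_i\circ\pi$ is nonnegative on the line. It is therefore constant there, and $s_i(v)=0$. Thus the support of $T$ is the union of the sets $\mathcal I_k\times\{v:z_v\notin C_k\}$.

The affine formulation in the converse is due to Yannakakis (Ref. 3). For the other one, let the nonempty sets $\mathcal I_k\times V_k$ have the support of $T$ as their union. Use variables $x\in\operatorname{aff}Q$ and $u_k\in R^{\mathcal I_k}$, with

$$s_i(x)=\sum_{k:\,i\in\mathcal I_k}u_{ki},\qquad \eta\|u_k\|^2-\min_iu_{ki}\le0.$$

For $\eta>0$, each inequality is given by a strictly convex function of $u_k$, and so it is faithfully convex. It forces $u_k\ge0$, and hence $x\in Q$.

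For a vertex $v$, divide each positive number $s_i(v)$ equally among the rectangles that contain $(i,v)$. The resulting $u_k$ is positive in every coordinate if $v\in V_k$, and is zero otherwise. These finitely many points are feasible when $\eta$ is small. $\square$

If the facets of $Q$ meet pairwise, we can take the $s_i$ to be the facet inequalities. Both lower bounds are then attained.

**Example 3.1.** Let $Q$ be the perfect matching polytope of the complete graph on an even number $n$ of nodes. For an odd set $U$, let $s_U$ be the total weight of the edges leaving $U$, minus 1.

Two odd sets $U,U'$ divide the nodes into four classes, exactly two of which are odd. Join these two classes by an edge, and match all the other nodes within their classes. Exactly one edge of this matching leaves $U$, and exactly one leaves $U'$. So Theorem 3.1 applies.

Rothvoss (Ref. 5) proved that $\operatorname{rank}_+T=2^{\Omega(n)}$. On the other hand, $s_U$ is positive at a matching exactly when two of its edges leave $U$. Hence $O(n^4)$ rectangles suffice, even after the nonnegativity constraints are included (Ref. 3). We conclude the following.

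- One differentiable constraint describes $Q$, namely $\operatorname{dist}(z,Q)^2\le0$.
- There is a formulation with $O(n^4)$ faithfully convex constraints.
- Differentiable constraints must number $2^{\Omega(n)}$ if they are faithfully convex or satisfy Slater's condition. In particular, this holds for analytic convex constraints.

**Example 3.2.** Let $Q=\operatorname{conv}\{bb^t:b\in\{0,1\}^n\}$. For $0\ne a\in\{0,1\}^n$, there is an affine function with $s_a(bb^t)=(a\cdot b-1)^2$. Any two of these have a common zero, given by a vector $b$ with at most two ones. Kaibel and Weltge (Ref. 24) proved the covering bound $1.5^n$ for the matrix that also includes the row $a=0$. Thus $Q$ needs at least $1.5^n-1$ faithfully convex constraints, differentiable or not.

## 4. Estimating the Deviation from Affinity

Theorem 3.1 uses exact constancy. For relaxations, we need estimates in terms of the modulus. In this section, $\Lambda\ge2$, $M$ is a positive integer, and $[M]=\{1,\dots,M\}$. All random variables take finitely many values. Random signs are independent and uniform.

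**Lemma 4.1.** Let $G\ge0$ be convex, with $\omega_G(\Lambda)\le M$. Let $u$ be a vector function of random signs $x_1,\dots,x_M$ and of an independent random variable $w$. Put

$$u_0=E[u\mid w],\qquad u_j=E[x_ju\mid w].$$

If $\xi$ is a further random sign, then

$$\frac1M\sum_{j=1}^ME\,G(u_0+\Lambda\xi u_j)\le2\,E\,G(u).$$

**Proof.** Let $v_j=E[u\mid w,x_1,\dots,x_j]$. Then $v_j=v_{j-1}+x_jh_j$, where $h_j$ depends only on $w,x_1,\dots,x_{j-1}$. Put

$$\gamma_j=E\,\Delta G(v_{j-1};h_j)=E\,G(v_j)-E\,G(v_{j-1}).$$

Since $G\ge0$, the sum of the $\gamma_j$ is at most $E\,G(u)$. Moreover, $E[v_{j-1}\mid w]=u_0$ and $E[h_j\mid w]=u_j$. By Jensen's inequality,

$$\begin{aligned}E\,G(u_0+\Lambda\xi u_j)&\le E\,G(v_{j-1}+\Lambda\xi h_j)\\&=E\,G(v_{j-1})+E\,\Delta G(v_{j-1};\Lambda h_j)\le E\,G(u)+M\gamma_j.\end{aligned}$$

Now average over $j$. $\square$

**Lemma 4.2.** Let $G$ be as in Lemma 4.1, with $G(0)=0$. Let $u$ be a vector function of random signs, with $Eu=0$. Suppose that these signs include $x_{ij}$, $i\in A$, $j\in[M]$, where $A\ne\varnothing$. For $y\in[M]^A$, put

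$$\hat u(y)=E\Big[u\prod_{i\in A}x_{iy_i}\Big].$$

Then

$$M^{-|A|}\sum_{y\in[M]^A}\Delta G\big(0;\Lambda^{|A|}\hat u(y)\big)\le2^{|A|}\,E\,G(u).$$

**Proof.** Treat the blocks $(x_{i1},\dots,x_{iM})$, $i\in A$, one after another. At block $i$, let $w$ consist of all the other current signs, and replace the current function $u$ by $u_0+\Lambda\xi_iu_{y_i}$. Call the final function $u^y$. Repeated use of Lemma 4.1 gives

$$M^{-|A|}\sum_yE\,G(u^y)\le2^{|A|}\,E\,G(u).$$

By construction, $Eu^y=0$ and $E[\xi^Au^y]=\Lambda^{|A|}\hat u(y)$. Therefore,

$$E[u^y\mid\xi^A=\pm1]=\pm\Lambda^{|A|}\hat u(y).$$

Jensen's inequality now gives $\Delta G(0;\Lambda^{|A|}\hat u(y))\le E\,G(u^y)$. $\square$

The next lemma constructs a function $G$ that measures how far one can move from the mean of a random feasible point. It must control the linear part of the constraint as well as the curved part.

**Lemma 4.3.** Let $f$ be convex, with $\omega_f(\Lambda)\le M$. Suppose that $-\beta\le f\le0$ on a convex set $Z$, where $\beta>0$. Let $\zeta$ be a random point of $Z$, with mean $\bar\zeta$. Let $0<\eta\le1$, and suppose that

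$$3\Lambda^2\log_2(10M/\eta)\le M.\tag{3}$$

Then there is a convex function $G\ge0$ with

$$G(0)=0,\qquad\omega_G(\Lambda)\le M,\qquad E\,G(\zeta-\bar\zeta)\le1,$$

such that, for every random vector $e$,

$$E\,\Delta G(0;15e)\le1\quad\Longrightarrow\quad E\,f(\bar\zeta+e)\le\eta\beta.\tag{4}$$

**Proof.** Choose $\phi\in\partial f(\bar\zeta)$, and put

$$\sigma=-f(\bar\zeta),\qquad\tau=\sigma+\eta\beta,\qquad g(h)=f(\bar\zeta+h)-f(\bar\zeta)-\phi\cdot h.$$

Then $g\ge0$ and $E\,g(\zeta-\bar\zeta)\le\sigma$. The random variable $\ell=\phi\cdot(\zeta-\bar\zeta)$ has mean zero and satisfies $\ell\le\sigma\le\beta$. Hence $E|\ell|\le2\sigma$.

We next bound $\ell$ from below. Fix a value of $\zeta$, and let

$$\psi(s)=f\big(\tfrac12(\zeta+\bar\zeta)+\tfrac s2(\zeta-\bar\zeta)\big).$$

On $[-1,1]$, we have $-\beta\le\psi\le0$. Since $\omega_f(2)\le M$,

$$\psi(2)+\psi(-2)-2\psi(0)\le2M\beta.$$

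By convexity, $\psi(2)\ge2\psi(1)-\psi(0)$. Therefore,

$$\psi(-2)\le2M\beta+3\psi(0)-2\psi(1)\le(2M+2)\beta.$$

The subgradient inequality gives

$$\ell/2\ge\psi(-1)-\psi(-2)\ge-(2M+3)\beta.$$

Thus $|\ell|\le10M\beta$.

Let $K=\log_2(10M/\eta)$ and $p=1+1/K$, so that $1<p\le2$. Since $|\ell|/\tau\le2^K$,

$$E|\ell/\tau|^p\le2\,E|\ell|/\tau\le4.$$

Define

$$G(h)=\tfrac15\big[g(h)/\tau+|\phi\cdot h/\tau|^p\big].$$

Then $E\,G(\zeta-\bar\zeta)\le1$. By Lemma 2.2(c) and (3),

$$\omega_G(\Lambda)\le\max\{M,3K\Lambda^2\}=M.$$

Finally, suppose that $E\,\Delta G(0;15e)\le1$. Then

$$E\,g(15e)\le10\tau,\qquad E|15\phi\cdot e/\tau|^p\le5.$$

By convexity, $E\,g(e)\le2\tau/3$ and $E|\phi\cdot e|\le\tau/3$. Hence

$$E\,f(\bar\zeta+e)\le-\sigma+\tau=\eta\beta.\qquad\square$$

## 5. Reduction to the Sherali–Adams Program

We now combine these estimates. A *copy* of an instance is obtained by renaming its variables injectively. A copy has the same optimum as the original.

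**Theorem 5.1.** Let $n$, $M$, and $r\ge\nu$ be positive integers. Let $R>1$ and $0<\delta\le1/2$, and put

$$\Lambda=120Rn/\delta.$$

Consider a relaxation for $N\ge nM$ variables, with $m\ge1$ convex constraints on a space of any finite dimension. Suppose that

$$m\le R^{r/2},\qquad\max_k\omega_{f^k}(\Lambda)\le M,\qquad3\Lambda^2\log_2(10Mm/\delta)\le M.\tag{5}$$

Then every instance $I$ on $n$ variables has a copy $I'$ on $N$ variables with

$$\operatorname{val}(I')\ge(1-2\delta)\operatorname{SA}_r(I).$$

**Proof.** Fix $N-nM$ of the Boolean variables arbitrarily. Name the others $x_{ij}$, $i\in[n]$, $j\in[M]$, and regard them as random signs. Each $y\in[M]^n$ defines a copy

$$I_y(x)=I(x_{1y_1},\dots,x_{ny_n}).$$

Let $Z\subset S$ be the convex hull of the points $z(x)$, and let $\bar z=E\,z(x)$. Choose a pseudoexpectation of level $r$ with $\tilde EI=\operatorname{SA}_r(I)$, and apply it coordinatewise to define

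$$\tilde z_y=\tilde E_\xi\,E\big[z(x)\mid x_{iy_i}=\xi_i,\ i\in[n]\big],\qquad z_y=(1-\delta)\tilde z_y+\delta\bar z.$$

These points lie in $\operatorname{aff}Z$. Let $z^k$ minimize $f^k$ on $Z$, and put

$$\beta_k=-f^k(z^k)\ge0,\qquad\eta=\delta/m,\qquad Y_k=\{y:f^k(z_y)>\eta\beta_k\}.$$

We claim that

$$|Y_k|<R^{-r/2}M^n,\qquad\text{for all } k\in\mathcal P.\tag{6}$$

If $\beta_k=0$, then $f^k$ vanishes on $\operatorname{aff}Z$ by Lemma 2.1, and $Y_k$ is empty. Suppose that $\beta_k>0$ and that (6) fails for this $k$. We obtain a contradiction in three steps.

*Step 1. Fixing the frequent coordinates.* Choose $J\subset[n]$, maximal under inclusion, such that for some $b\in[M]^J$ the set

$$Y=\{y\in Y_k:y_J=b\}$$

has at least $(R/M)^{|J|}|Y_k|$ elements. Such a set $J$ exists, because the empty set qualifies. Since $|Y|\le M^{n-|J|}$ and (6) fails, we get

$$|J|\le r/2.$$

From now on, $y$ is uniformly distributed on $Y$, and $A$ ranges over the nonempty subsets of $[n]\setminus J$. By maximality,

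$$\operatorname{Prob}\{y_A=b'\}\le(R/M)^{|A|},\qquad\text{for all } b'\in[M]^A.\tag{7}$$

*Step 2. Expanding $z_y$.* For $a\in\{-1,1\}^J$, let $\zeta_a$ be the random point $z(x)$ with $x_{ib_i}=a_i$ fixed for $i\in J$. Let $\bar\zeta_a$ be its mean, and put $u_a=\zeta_a-\bar\zeta_a$. Write $1_a$ for the indicator of $\xi_J=a$. In the notation of Lemma 4.2, the Fourier expansion in the signs $\xi_i$, $i\notin J$, reads

$$E\big[z(x)\mid x_{iy_i}=\xi_i,\ i\in[n]\big]=\sum_a1_a(\xi)\Big[\bar\zeta_a+\sum_A\xi^A\hat u_a(y_A)\Big].$$

Also, $\bar z=2^{-|J|}\sum_a\bar\zeta_a$. Therefore,

$$z_y=\sum_a\lambda_a\big[\bar\zeta_a+e_a(y)\big],\qquad e_a(y)=\sum_A\theta_{aA}\,\hat u_a(y_A),\tag{8}$$

where

$$\lambda_a=(1-\delta)\tilde E1_a+\delta2^{-|J|},\qquad\theta_{aA}=(1-\delta)\tilde E[1_a\xi^A]/\lambda_a.$$

The $\lambda_a$ are positive and sum to 1. Neither they nor the $\theta_{aA}$ depend on $y$. We show that

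$$|\theta_{aA}|\le2^{|A|}/\delta.\tag{9}$$

If $|A|+|J|\le r$, then $\tilde E[1_a(1\pm\xi^A)]\ge0$, and so $|\theta_{aA}|\le1$. Otherwise, $|A|>|J|$. The function $1_a\xi^A$ is an average of signed monomials, so (1) gives $|\tilde E[1_a\xi^A]|\le1$. Hence $|\theta_{aA}|\le2^{|J|}/\delta$, and (9) holds in this case too.

*Step 3. Estimating the error.* Fix $a$. Apply Lemma 4.3 to $f^k$, $Z$, and $\zeta_a$. Its hypothesis (3) is the last condition in (5). Let $G$ be the resulting function, and put $H(h)=\Delta G(0;h)$. Then $H$ is convex and even, and $H(0)=0$. By Lemma 4.2 and (7),

$$E_y\,H\big(\Lambda^{|A|}\hat u_a(y_A)\big)\le(2R)^{|A|}.$$

Put $\alpha_A=15|\theta_{aA}|\Lambda^{-|A|}$. By (9) and the choice of $\Lambda$,

$$\sum_A\alpha_A(2R)^{|A|}\le\frac{15}\delta\Big[\Big(1+\frac\delta{30n}\Big)^n-1\Big]\le1.$$

In particular, $\sum_A\alpha_A\le1$. The vector $15e_a(y)$ is thus a convex combination of 0 and the vectors $\pm\Lambda^{|A|}\hat u_a(y_A)$, the latter with weights $\alpha_A$. It follows that

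$$E_y\,H(15e_a(y))\le\sum_A\alpha_A(2R)^{|A|}\le1.$$

Now (4) gives $E_yf^k(\bar\zeta_a+e_a(y))\le\eta\beta_k$. This holds for every $a$. By (8) and convexity,

$$E_yf^k(z_y)\le\eta\beta_k.$$

This contradicts $Y\subset Y_k$, and (6) is proved.

Since $m\le R^{r/2}$, some $y\in[M]^n$ belongs to none of the sets $Y_k$. For this $y$, let

$$z^*=(1-\delta)z_y+\frac\delta m\sum_{l=1}^mz^l.$$

Every $z^l$ is feasible. Hence, for each $k$,

$$f^k(z^*)\le(1-\delta)\eta\beta_k-(\delta/m)\beta_k\le0,$$

and so $z^*\in S$. The affine function $w_{I_y}$ is nonnegative on $Z$, and its value at $\tilde z_y$ is $\tilde EI$. Therefore,

$$\operatorname{val}(I_y)\ge w_{I_y}(z^*)\ge(1-\delta)^2\operatorname{SA}_r(I).\qquad\square$$

The first consequence concerns relaxations of polynomial size, for an arbitrary constraint satisfaction problem.

**Corollary 5.1.** Fix $q\ge2$, $t\ge1$, $0<\epsilon<1$, and real numbers $\alpha,\beta$. Suppose that, for arbitrarily large $N$, some relaxation with at most $N^t$ constraints, all $(N^{1-\epsilon},q)$-faithful, satisfies

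$$\operatorname{opt}(I)\le\alpha\quad\Longrightarrow\quad\operatorname{val}(I)\le\beta,\qquad\text{for all } I.$$

Let $r=\max\{\nu,\lceil4qt/\epsilon\rceil\}$. Then $\operatorname{opt}(I)\le\alpha$ implies $\operatorname{SA}_r(I)\le\beta$, for instances of every size.

**Proof.** Fix $\delta$ and an instance $I$ on $n$ variables with $\operatorname{opt}(I)\le\alpha$. Take $M=\lfloor N/n\rfloor$ and $R=N^{\epsilon/(2q)}$. Then $R^{r/2}\ge N^t$, while

$$N^{1-\epsilon}\Lambda^q=O(N^{1-\epsilon/2}),\qquad\Lambda^2\log_2(10Mm/\delta)=O(N^{1/2}\log N).$$

So (5) holds for large $N$, and $(1-2\delta)\operatorname{SA}_r(I)\le\beta$. Let $\delta\downarrow0$. $\square$

For Max-Cut, Max-3XOR, or Max-3SAT, call a relaxation *$\epsilon$-trivial* if some instance has

$$\operatorname{opt}(I)\le\rho+\epsilon,\qquad\operatorname{val}(I)\ge1-\epsilon.$$

**Corollary 5.2.** Fix one of these three problems, and let $0<\epsilon<1$.

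(i) For each $q\ge2$, there is $c=c(q,\epsilon)>0$ with the following property. For large $N$, every relaxation with at most $2^{N^c}$ constraints, all $(N^{1-\epsilon},q)$-faithful, is $\epsilon$-trivial.

(ii) For Max-3XOR and Max-3SAT, there are $c,C>0$, depending only on $\epsilon$, with the following property. If $d\ge4$ and $N\ge C^{d+1}$, then every relaxation with at most $2^{cN^{1/(d+1)}}$ convex polynomial constraints of degree at most $d$ is $\epsilon$-trivial.

(iii) Fix $m$ and $q\ge2$, and let $\kappa=o(N)$. For large $N$, every relaxation with $m$ constraints, all $(\kappa,q)$-faithful, is $\epsilon$-trivial.

**Proof.** Take $R=2$ and $\delta=1/\lceil4/\epsilon\rceil$, so that $\Lambda=240n/\delta$. Take $I$ and $r\le n$ from Theorem 2.1, with $\epsilon/2$ in place of $\epsilon$. It remains to choose $n$ and $M$ so that $nM\le N$ and (5) holds.

(i) Let $n=\lfloor N^{\epsilon/(q+3)}\rfloor$ and $M=\lfloor N/n\rfloor$. For small $c$ and large $N$, we have $m\le2^{r/2}$. Moreover,

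$$N^{1-\epsilon}\Lambda^q=o(M),\qquad\Lambda^2\log_2(10Mm/\delta)=O(n^3)=o(M).$$

(ii) Let $n=\lfloor\delta N^{1/(d+1)}/480\rfloor$ and $M=(2\Lambda)^d$. Then $nM\le N$, and Lemma 2.2(a) bounds the moduli by $M$. For suitable $c$ and $C$, Theorem 2.1 applies and $m\le2^{r/2}$. Finally,

$$\log_2(10Mm/\delta)\le(d+1)\Lambda,\qquad3(d+1)\Lambda^3\le(2\Lambda)^d.$$

(iii) Fix $n$ so large that $m\le2^{r/2}$, and let $M=\lfloor N/n\rfloor$. Then $\Lambda$ is constant, and (5) holds for large $N$. $\square$

We now show that the bounds on $\kappa$ cannot be relaxed to $O(N)$.

**Theorem 5.2.** Let $0<\epsilon\le1$ and $N\ge3$.

(i) Every constraint satisfaction problem has a relaxation in $2^N$ variables, with one $(3N/\epsilon,2)$-faithful constraint, such that

$$\operatorname{val}(I)\le2^\epsilon\operatorname{opt}(I),\qquad\text{for all } I.$$

(ii) Max-Cut has a relaxation in $N(N-1)/2$ variables, with one $(3\epsilon^{-1}N\ln N,2)$-faithful constraint, such that

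$$\operatorname{val}(I)\le(1+\epsilon)\operatorname{opt}(I)/0.878,\qquad\text{for all } I.$$

**Proof.** (i) Define $p$ by $1-1/p=\epsilon/N$. Use one variable $z_x$ for each assignment $x$, and let $z(x)$ be the corresponding unit vector. Take

$$f(z)=\sum_x|z_x|^p-1,\qquad w_I(z)=\sum_xI(x)z_x.$$

Since $\epsilon/N\le p-1\le1$, Lemma 2.2(c) gives the stated parameters. By Hölder's inequality, every feasible point satisfies

$$\sum_x|z_x|\le2^{N(1-1/p)}=2^\epsilon.$$

(ii) Define $p$ by $1-1/p=\epsilon/(N\ln N)$. The variable is a symmetric matrix $X$ of order $N$ with unit diagonal, and $z(x)=xx^t$. Take

$$f(X)=\operatorname{tr}|X|^p-N^p,$$

and let $w_I(X)$ be the average of $(1-X_{ij})/2$ over the edges. Lemma 2.2(c) again gives the stated parameters. For feasible $X$, Hölder's inequality yields

$$\operatorname{tr}|X|\le Ne^{\epsilon/N}\le N+2\epsilon.$$

Since $\operatorname{tr}X=N$, no eigenvalue is below $-\epsilon$. Thus $X'=(X+\epsilon\,\mathrm{Id})/(1+\epsilon)$ is positive semidefinite with unit diagonal. By Ref. 13, $0.878\,w_I(X')\le\operatorname{opt}(I)$. Finally,

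$$w_I(X)=(1+\epsilon)w_I(X')-\epsilon/2.\qquad\square$$

**Example 5.1.** Let $\mathcal E$ be the set of positive semidefinite matrices of order $N$ with unit diagonal. Suppose that an affine image of $S$ lies between $\mathcal E$ and its dilate $\mathrm{Id}+2(\mathcal E-\mathrm{Id})$. This gives a relaxation of Max-Cut. By Ref. 13, it satisfies

$$\operatorname{val}(I)\le2\operatorname{opt}(I)/0.878-1/2,$$

and so it is not $0.01$-trivial. Hence, for each fixed $d$, approximating $\mathcal E$ within the factor 2 takes $2^{N^{\Omega(1)}}$ convex polynomial constraints of degree $d$, however many variables are added.

## 6. Conclusions

Faithful convexity is what allows the method of reduction to remove a degeneracy without adding constraints. We have shown that it also limits what the constraints can express. For polytopes whose facets meet pairwise, differentiable faithfully convex constraints are needed in the same number as affine ones. The matching polytope shows that a program with one differentiable constraint may need exponentially many differentiable constraints before Slater's condition can hold.

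For relaxations, the deciding quantity is the modulus, which measures the loss in passing from almost affinity on a segment to almost affinity on a longer one. For fixed $q$, the threshold lies at $\kappa=N^{1+o(1)}$ for polynomially many constraints, and at $\kappa$ of order $N$ for a bounded number of constraints. Below it, the guarantees are those of the Sherali–Adams hierarchy. Above it, one constraint can do the work of the semidefinite relaxation of Max-Cut.

Three limitations should be noted. First, the hard instances use only $n$ of the $N$ variables, as in Refs. 6 and 7. We have not proved a lower bound for instances, such as regular graphs, that use all the variables equally. Second, Theorem 5.1 requires a finite modulus. It therefore does not apply directly to second-order cone, semidefinite, or exponential constraints. Third, Corollary 5.2(ii) gives superpolynomial bounds only for degrees up to about $\log N/\log\log N$. We do not know whether a few convex polynomial constraints of polylogarithmic degree can improve on a random assignment.

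## References

1. ROCKAFELLAR, R. T., *Some Convex Programs Whose Duals Are Linearly Constrained*, Nonlinear Programming, Academic Press, New York, pp. 293–322, 1970.
2. WOLKOWICZ, H., *Method of Reduction in Convex Programming*, Journal of Optimization Theory and Applications, Vol. 40, No. 3, 1983.
3. YANNAKAKIS, M., *Expressing Combinatorial Optimization Problems by Linear Programs*, Journal of Computer and System Sciences, Vol. 43, pp. 441–466, 1991.
4. FIORINI, S., MASSAR, S., POKUTTA, S., TIWARY, H. R., and DE WOLF, R., *Exponential Lower Bounds for Polytopes in Combinatorial Optimization*, Journal of the ACM, Vol. 62, 2015.
5. ROTHVOSS, T., *The Matching Polytope Has Exponential Extension Complexity*, Journal of the ACM, Vol. 64, 2017.
6. CHAN, S. O., LEE, J. R., RAGHAVENDRA, P., and STEURER, D., *Approximate Constraint Satisfaction Requires Large LP Relaxations*, Journal of the ACM, Vol. 63, 2016.
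7. KOTHARI, P. K., MEKA, R., and RAGHAVENDRA, P., *Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs*, Proceedings of STOC, 2017; arXiv:1610.02704.
8. LEE, J. R., RAGHAVENDRA, P., and STEURER, D., *Lower Bounds on the Size of Semidefinite Programming Relaxations*, Proceedings of STOC, 2015.
9. FAWZI, H., and PARRILO, P. A., *Exponential Lower Bounds on Fixed-Size PSD Rank and Semidefinite Extension Complexity*, Preprint, 2013.
10. SAUNDERSON, J., *Limitations on the Expressive Power of Convex Cones without Long Chains of Faces*, SIAM Journal on Optimization, Vol. 30, 2020; arXiv:1902.06401.
11. BEN-TAL, A., and NEMIROVSKI, A., *On Polyhedral Approximations of the Second-Order Cone*, Mathematics of Operations Research, Vol. 26, pp. 193–205, 2001.
12. SLOT, L., STEURER, D., and WIEDMER, M., *Hesse's Redemption: Efficient Convex Polynomial Programming*, arXiv:2511.03440, 2025.
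13. GOEMANS, M. X., and WILLIAMSON, D. P., *Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming*, Journal of the ACM, Vol. 42, pp. 1115–1145, 1995.
14. GÖÖS, M., LOVETT, S., MEKA, R., WATSON, T., and ZUCKERMAN, D., *Rectangles Are Nonnegative Juntas*, SIAM Journal on Computing, Vol. 45, 2016.
15. PISIER, G., *Martingales with Values in Uniformly Convex Spaces*, Israel Journal of Mathematics, Vol. 20, pp. 326–350, 1975.
16. O'DONNELL, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.
17. GUTIÉRREZ, C. E., and HUANG, Q., *Geometric Properties of the Sections of Solutions to the Monge–Ampère Equation*, Transactions of the American Mathematical Society, Vol. 352, 2000.
18. HEINÄVAARA, O., *Tracial Joint Spectral Measures*, arXiv:2310.03227, 2023.
19. SHERALI, H. D., and ADAMS, W. P., *A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems*, SIAM Journal on Discrete Mathematics, Vol. 3, pp. 411–430, 1990.
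20. CHARIKAR, M., MAKARYCHEV, K., and MAKARYCHEV, Y., *Integrality Gaps for Sherali–Adams Relaxations*, Proceedings of STOC, 2009.
21. GRIGORIEV, D., *Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity*, Theoretical Computer Science, Vol. 259, pp. 613–622, 2001.
22. SCHOENEBECK, G., *Linear Level Lasserre Lower Bounds for Certain k-CSPs*, Proceedings of FOCS, 2008.
23. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
24. KAIBEL, V., and WELTGE, S., *A Short Proof That the Extension Complexity of the Correlation Polytope Grows Exponentially*, Discrete and Computational Geometry, Vol. 53, 2015.
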